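\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Global Convergence of Cyclic Projection Is Undecidable for\\
Graph Realization on the Line and Real Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeng and Ye proved that successive projection converges linearly near a solution of a nonlinear system whose Jacobian has full column rank. We show that this local theory has no effective global counterpart. For graph realization on the line with two anchors, integer distances and a unique solution, deciding whether cyclic projection converges from almost every initial point is $\Pi^0_2$-complete. Hence neither success nor failure can always be certified. The same holds for the cyclic Kaczmarz method in real phase retrieval, even when each measurement involves at most two unknowns. For one explicit instance, global convergence is equivalent to the Collatz conjecture. For another, the basin of the solution is undecidable, the time needed to approach the solution has no computable bound, and the probability of success from a Gaussian initial point is not a computable number. All of this occurs although one cycle of the method is a fixed linear contraction plus a term that takes finitely many values. We also construct systems of degree two and four on which convergence from a given point is undecidable for the greedy and the normalized greedy rule, respectively. For the mean projection, that question is decidable on rational full-rank systems whose constraint sets are hyperplanes or pairs of parallel hyperplanes.
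\end{abstract}

\section{Introduction}

Projection methods are among the simplest solvers for systems of nonlinear equations. They take one equation at a time and move the iterate to the nearest point that satisfies it. Two standard applications are the graph realization problem (GRP), in which the positions of sensors are sought from some of their distances \cite{SoYe}, and phase retrieval, in which a signal is sought from the magnitudes of linear measurements \cite{Wei}. In both, the constraint sets are nonconvex and each projection is given by a short formula.

Zeng and Ye \cite{ZY} studied seven variants of this scheme under the name of successive projection (SP), with the GRP and phase retrieval as leading examples. Their theorems give linear convergence from an unspecified neighborhood of a solution at which the Jacobian has full column rank. One would like to go further in three ways: to describe the whole basin of the solution, to bound the number of iterations spent before the linear rate sets in, and to recognize the instances on which a random initial point succeeds almost surely. We prove that, for the cyclic rule, no algorithm can perform any of these tasks, even for sensors on a line.

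\subsection{Prior Work}

Local convergence of projection methods for nonconvex sets was established by Lewis, Luke and Malick \cite{LLM} for alternating and averaged projections, and by Luke, Thao and Tam \cite{LTT} for cyclic projections. The greedy rates of \cite{ZY} extend those known for linear systems \cite{Nutini}. For real phase retrieval with Gaussian measurements, the randomized Kaczmarz method converges with high probability from a good initial point \cite{TV1}, and from an arbitrary one if each step uses a fresh measurement \cite{TV2}.

On the negative side, alternating projections can have a continuum of cluster points \cite{BN}, and the GRP is NP-hard already on the line \cite{Saxe}. The latter result concerns the difficulty of solving the equations, whereas our equations can be solved by inspection. Closer to our question is the theorem of Chatziafratis, Roughgarden and Wang \cite{CRW} that online gradient descent can simulate polynomial-space computations. We know of no earlier undecidability result for a projection method on the GRP or on phase retrieval.

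The closest earlier results concern general piecewise affine maps. Such maps simulate Turing machines \cite{KCG}, their global convergence is undecidable \cite{BBKPT}, and their mortality problem over the integers is $\Pi^0_2$-complete \cite{BenAmram}. Those constructions are free to choose the linear part of each piece. Here all pieces have the same linear part, and it is a strict contraction. A stored number therefore fades at a rate that the computation cannot influence. We store an integer as the waiting time between two events, and multiply it by comparing quantities that fade at different rates. The idea of computing with clocks of different speeds comes from the theory of hybrid automata \cite{Alur,HKPV}. The programs that we simulate are Conway's generalized Collatz maps \cite{Conway}, whose totality problem was classified in \cite{KS,EGH}. Our task is to realize such clocks by projections for a \emph{consistent} system of distance equations, and to control the iteration from \emph{every} initial point.

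\subsection{Summary of Contributions}

\begin{itemize}
\item Convergence of cyclic projection from almost every point is $\Pi^0_2$-complete, both for the anchored GRP on the line and for real phase retrieval. All instances satisfy the hypotheses of the local theorem in \cite{ZY}.
\item On one fixed instance of the GRP, the basin, the iteration complexity and the probability of success are all uncomputable. The basin is undecidable for suitable anchored instances in every dimension, and for an instance on the line without anchors.
\item For rational full-rank systems whose constraint sets are hyperplanes or pairs of parallel hyperplanes, we settle the decidability of convergence from a given rational point for all four deterministic rules of \cite{ZY}. It is undecidable for the cyclic rule and, with suitable defining polynomials, for both greedy rules. It is decidable for the mean projection.
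\end{itemize}

\subsection{Paper Organization and Notations}

Section \ref{Sec:Form} defines the instances and the programs, and Section \ref{Sec:SP} recalls the methods. The theorems are stated in Section \ref{Sec:Main} and proved in Section \ref{Sec:Proofs}. Two short reductions are left to the appendices.

Vectors and matrices are set in bold, and $\pmb 1_i$ is the $i$th coordinate vector. A number is dyadic if it is an integer times an integer power of two. A point $\pmb x\in\mathbb R^n$ is \emph{generic} if $1,x_1,\cdots,x_n$ are linearly independent over $\mathbb Q$. Almost every point is generic.

\section{Problem Formulation}\label{Sec:Form}

We consider ordered systems of equations
\begin{equation}\label{Sys}
|\pmb a_i^\top\pmb x-c_i|=r_i,\quad i=1,\cdots,m
\end{equation}
in $\pmb x\in\mathbb R^n$, with rational data, $\pmb a_i\ne\pmb 0$ and $r_i\ge0$. Two special classes are of main interest.
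\begin{itemize}
\item A \emph{line instance} is a GRP on the real line with $n$ sensors and two anchors at known integer positions. Each equation is $|x_i-x_j|=r$ or $|x_i-c|=r$, where $c$ is an anchor and $r$ is a positive integer. No pair is measured twice, and there is exactly one solution.
\item A \emph{phase instance} has $c_i=0$ and positive integers $r_i$. The vectors $\pmb a_i\in\{0,\pm1\}^n$ are pairwise nonparallel and have at most two nonzero entries. There is exactly one solution up to sign.
\end{itemize}
In both classes the solutions are isolated, so the $\pmb a_i$ span $\mathbb R^n$. The quadratic functions $(\pmb a_i^\top\pmb x-c_i)^2-r_i^2$ therefore have a Jacobian of rank $n$ at a solution. The projections are affine near it, so \cite[Theorem 4.1]{ZY} applies.

A \emph{program} $g$ consists of a modulus $b\ge1$, a set $\mathcal H\subseteq\{0,\cdots,b-1\}$, and, for each residue $\rho\notin\mathcal H$, integers $\alpha_\rho\ge1$ and $\beta_\rho\ge0$ such that $b$ divides $\alpha_\rho\rho+\beta_\rho$. A positive integer $N$ is \emph{terminal} if $N=1$ or $N\bmod b\in\mathcal H$. For any other positive integer we set
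\begin{equation}
g(N)=\frac{\alpha_\rho N+\beta_\rho}{b},\quad \rho=N\bmod b.
\end{equation}
The program \emph{halts on $N$} if the sequence $N,g(N),g(g(N)),\cdots$ reaches a terminal integer. It is \emph{total} if it halts on every positive integer.

Recall that $\Pi^0_2$ is the class of properties of the form $\forall i\,\exists j\,R$ with $R$ decidable. Neither a $\Pi^0_2$-complete set nor its complement is recursively enumerable. We use the following known result, whose sources are stated in Appendix A.

\begin{lem}[Hardness of Programs \cite{Conway,KS,EGH}]\label{Lem:Prog}
Totality of programs is $\Pi^0_2$-complete. There is a fixed program for which it is undecidable whether it halts on a given $N$.
\end{lem}

\section{Successive Projection Methods}\label{Sec:SP}

The projection onto the $i$th constraint set of \eqref{Sys} is
\begin{equation}\label{Proj}
\Pi_i(\pmb x)=\pmb x-\frac{\pmb a_i^\top\pmb x-c_i-r_i\sgn(\pmb a_i^\top\pmb x-c_i)}{\|\pmb a_i\|_2^2}\,\pmb a_i .
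\end{equation}
A \emph{tie} occurs when the argument of $\sgn$ is zero. Either sign then gives a nearest point. The \emph{standard tie rule} is $\sgn(0)=1$, and it is used unless we say otherwise. The deterministic variants of the SP in \cite{ZY} are as follows.
\begin{itemize}
\item Cyclic Projection (CP) applies $\Pi_1,\cdots,\Pi_m$ in this order and repeats. One pass is a cycle.
\item Greedy Projection (GP) is given functions $f_i$ whose zero sets are the constraint sets, and applies a $\Pi_i$ for which $|f_i(\pmb x)|$ is largest.
\item Normalized Greedy Projection (NGP) does the same with $|f_i(\pmb x)|/\|\nabla f_i(\pmb x^*)\|_2$, where $\pmb x^*$ is the solution.
\item Mean Projection (MP) applies $\frac1m\sum_i\Pi_i$.
\end{itemize}
We say that a method \emph{converges} from $\pmb x^0$ if its iterates tend to a solution.

The linear part of \eqref{Proj} does not depend on the sign. Hence a cycle of the CP has the form $\pmb x\mapsto\pmb Q\pmb x+\pmb v(\pmb x)$, where $\pmb Q$ is a fixed rational matrix and $\pmb v$ takes finitely many rational values. When the $\pmb a_i$ span $\mathbb R^n$, we have $\|\pmb Q\|_2<1$ \cite[Theorem 5.2]{ZY}.

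For a line or phase instance, let $\mathcal B$ be the set of points at $\ell_\infty$-distance less than $1/2$ from a solution. Since $r_i\ge1$, all signs at such a point agree with those at that solution. A projection then either zeroes one coordinate of the error or averages two of them up to sign. Thus $\mathcal B$ is invariant, and the CP converges if and only if it enters $\mathcal B$.

\section{Main Results}\label{Sec:Main}

\begin{thm}[Global Convergence of CP for the GRP]\label{Thm:GRP}
From any program $g$ one can compute a line instance with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $g$ is total, then the CP converges from every initial point under the standard tie rule, and from every generic initial point however ties are resolved.
\item If $g$ is not total, then there is a nonempty open set of initial points from which the CP meets no tie and does not converge.
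\item Along every convergent run, the error after $t$ cycles is $\mathcal O(8^{-t})$, with a constant depending on the run.
\end{enumerate}
Consequently, for line instances, convergence of the CP from almost every point is $\Pi^0_2$-complete, and convergence from every point is $\Pi^0_2$-hard.
\end{thm}

In particular, any sufficient condition for global convergence that can be verified by a finite computation misses some globally convergent line instance. Taking $b=2$, $\mathcal H=\emptyset$, $(\alpha_0,\beta_0)=(1,0)$ and $(\alpha_1,\beta_1)=(3,1)$ gives a concrete example of the difficulty.

\begin{cor}[A Collatz Instance]
There is an explicit line instance on which the CP converges from every point if and only if the Collatz conjecture is true. The same equivalence holds with ``almost every'' in place of ``every''.
\end{cor}

\begin{thm}[Global Convergence of CP for Phase Retrieval]\label{Thm:PR}
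From any program $g$ one can compute a phase instance with the following properties. If $g$ is total, then the CP converges from every generic point however ties are resolved. Otherwise it fails to converge from a nonempty open set. Convergence of the CP from almost every point is $\Pi^0_2$-complete for phase instances.
\end{thm}

The next theorem shows that the iteration complexity $\mathcal O(\log(1/\eta))$ for accuracy $\eta$, obtained locally in \cite{ZY}, cannot be extended to the whole basin with a computable dependence on the initial point.

\begin{thm}[The Basin of a Fixed Instance]\label{Thm:Fixed}
There is a line instance with the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is undecidable whether the CP converges from a given rational point.
\item No computable function of $\pmb x^0$ bounds the number of cycles needed to enter $\mathcal B$ for all rational $\pmb x^0$ from which the CP converges.
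\item The probability that the CP converges from a standard Gaussian point is not a computable real number.
\end{enumerate}
For each $d\ge2$, assertion (a) also holds for an anchored GRP in $\mathbb R^d$ with integer squared distances, a unique solution and a Jacobian of full column rank there. It also holds for a feasible GRP on the line without anchors.
\end{thm}

Undecidability does not require a prescribed order of the equations.

\begin{thm}[Undecidability for GP and NGP]\label{Thm:GP}
There is a system of rational polynomials of degree at most two, with zero sets of the form \eqref{Sys}, a unique solution and a Jacobian of rank $n$ there, for which it is undecidable whether the GP converges from a given rational point. The same holds for the NGP with polynomials of degree at most four. Both statements hold however one chooses among equal residuals.
\end{thm}

\begin{thm}[Decidability for MP]\label{Thm:MP}
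Given a system \eqref{Sys} whose vectors $\pmb a_i$ span $\mathbb R^n$, and a rational initial point, one can decide whether the MP converges.
\end{thm}

\begin{remark}
The instances are specially designed, and the theorems say nothing about random measurements. The results on almost every initial point are proved for the CP on line and phase instances only. For $d\ge2$, for the GRP without anchors and for the greedy rules, we treat a given initial point. We leave open the decidability of convergence for the randomized rules, and of global linear convergence with a constant independent of the initial point.
\end{remark}

\section{Proofs of the Main Results}\label{Sec:Proofs}

We first simulate a program by an abstract contracting system, and then build that system from distance equations.

\subsection{Computing with Fading Registers}

Let $\chi(v)=1$ for $v>0$ and $\chi(v)=0$ for $v<0$, applied entrywise to vectors. We call $v=0$ a tie. The standard rule is $\chi(0)=0$, and under an arbitrary rule either value may be taken at each occurrence. A \emph{relay system} is a recursion
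\begin{equation}\label{Relay}
\pmb z(t+1)=\pmb\Lambda\pmb z(t)+\pmb u\big(\chi(\pmb C\pmb z(t))\big),\quad \pmb z(t)\in\mathbb R^k .
\end{equation}
Here $\pmb\Lambda$ is diagonal and its entries $\lambda_j\le1/8$ are powers of two, $\pmb C$ is a nonnegative dyadic $J\times k$ matrix, and $\pmb u:\{0,1\}^J\to\{0,\pm1\}^k$ is any map. The coordinates of $\pmb z$ are called registers. An orbit \emph{survives} if $\chi(z_1(t))=1$ for all $t$.

\begin{lem}[Relay Systems Simulate Programs]\label{Lem:Relay}
From a program $g$ one can compute a relay system, and for each $N\ge2$ an open rational box $\Omega_N\subset[-2,2]^k$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item An orbit starting in $\Omega_N$ meets no tie, and it survives if and only if $g$ does not halt on $N$.
\item If $g$ is total, then no orbit survives under the standard rule, and no orbit whose initial coordinates are all irrational survives under any rule.
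\end{enumerate}
\end{lem}

\emph{Proof.} Every orbit of a relay system enters the cube $[-2,2]^k$ and stays there. Inside this cube, a register that receives the input $\pm1$ takes the value $\pm\kappa$ with $\kappa\in[3/4,5/4]$.

\emph{The registers.} A control register has $\lambda_j=1/8$, is read by a row $\pmb 1_j^\top$ of $\pmb C$, and receives an input $\pm1$ at every step. Inside the cube its sign is that of its last input. The register $z_1$ is of this kind. The signs of further control registers encode a state
\[
(\pi,\rho,\tau,\phi)\in\{0,1\}\times\mathbb Z_b\times\mathbb Z_b\times\{0,1\},
\]
where every sign pattern is assigned to some state. The remaining registers are clocks $y^+_{\nu,l}$ and $y^-_{\nu,l}$ with decay factor $8^{-l}$. They are indexed by a bank $\nu\in\{0,1\}$ and by the values $l=\alpha_\rho$ and $l=\alpha_\rho+b$ with $\rho\notin\mathcal H$. To \emph{strike} a bank is to give the input $\pm1$ to each of its clocks $y^\pm_{\nu,l}$. A clock that is not struck receives $0$. For all $\pi$ and all $\rho\notin\mathcal H$, the matrix $\pmb C$ has rows computing
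\begin{equation}\label{Tests}
Y_{\pi,\rho}=y^+_{1-\pi,\alpha_\rho},\qquad
T_{\pi,\rho}=3\cdot8^{-\beta_\rho}\,y^+_{1-\pi,\alpha_\rho}+8^{-b}\,y^-_{\pi,\alpha_\rho+b}.
\end{equation}

\emph{The map $\pmb u$.} In state $(\pi,\rho,\tau,\phi)$, an \emph{event} occurs if $\rho\notin\mathcal H$ and either $\chi(Y_{\pi,\rho})=0$ or $\chi(T_{\pi,\rho})=1$. At an event, bank $1-\pi$ is struck and the next state is $(1-\pi,\tau,1,1)$. Otherwise the next state is $(\pi,\rho,\tau+1,0)$. The register $z_1$ receives $-1$ if $\rho\in\mathcal H$ or if an event occurs with $\phi=1$. In all other cases it receives $+1$.

\emph{The gaps between events follow $g$.} Suppose that, inside the cube, consecutive events occur at times $t_0-N$ and $t_0$. At time $t_0+t$, for $t\ge1$ up to and including the next event, we have $\rho=N\bmod b$ and $\tau=t\bmod b$, and $\phi=1$ exactly when $t=1$. If $N$ is terminal, then $z_1$ receives $-1$ at time $t_0$ or $t_0+1$. Otherwise, at these times,
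\[
y^+_{1-\pi,\alpha_\rho}=\kappa\,8^{-\alpha_\rho(N+t-1)},\qquad
y^-_{\pi,\alpha_\rho+b}=-\kappa'\,8^{-(\alpha_\rho+b)(t-1)}
\]
with $\kappa,\kappa'\in[3/4,5/4]$. Thus $Y_{\pi,\rho}>0$. The positive term of $T_{\pi,\rho}$ divided by the magnitude of its negative term is
\begin{equation}\label{Ratio}
\frac{3\kappa}{\kappa'}\,8^{\,b(t-g(N))},\qquad\text{where}\quad \frac95\le\frac{3\kappa}{\kappa'}\le5 .
\end{equation}
This is less than $1$ for $t<g(N)$ and greater than $1$ for $t=g(N)$. The next gap is therefore $g(N)$. By induction, $z_1$ eventually receives $-1$ if $g$ halts on $N$, and it always receives $+1$ after time $t_0$ otherwise.

\emph{Part (a).} Let $\Omega_N$ describe time $t_0+1$ above. That is, $z_1>0$, the state is $(0,N\bmod b,1,1)$, all control registers have magnitude in $(3/4,5/4)$, and
\[
\pm y^\pm_{0,l}\in(3/4,5/4),\qquad \pm8^{lN}y^\pm_{1,l}\in(3/4,5/4).
\]
The preceding paragraph gives the claim about survival. Along the whole orbit, each clock $y^\pm_{\nu,l}$ equals $\pm\kappa$ times a power of $8$, with $\kappa\in[3/4,5/4]$. Since $[9/5,5]$ contains no power of $8$, none of the quantities \eqref{Tests} ever vanishes. No control register vanishes either.

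\emph{Part (b).} Consider a surviving orbit of either kind, after it has entered the cube. Then $\rho\notin\mathcal H$ at all times. Suppose that there are only finitely many events. Eventually $\pi$ and $\rho$ are constant, no clock is struck, and $\chi(Y_{\pi,\rho})=1$. Under the standard rule this gives $Y_{\pi,\rho}>0$. It does so in the irrational case too, because \eqref{Relay} keeps every coordinate irrational. The first term of $T_{\pi,\rho}$ is then positive and decays more slowly than the second. Hence $T_{\pi,\rho}$ becomes positive and another event occurs, a contradiction. So there are two consecutive events, with some gap $N\ge1$. Since $g$ halts on $N$, the orbit does not survive. \hfill$\square$

\subsection{Elementary Operations on Sensors}\label{Sec:Units}

In this subsection and the next we allow data in $\frac18\mathbb Z$. Multiplying all data and iterates by $8$ then gives integer data. Each sensor $i$ has a true position $p_i>0$. The anchors are $0$ and $-A$, where $A>\max_ip_i$ is chosen last. We say that sensor $i$ \emph{holds} its error $e_i=p_i-x_i$, and that it is \emph{clean} if $e_i=0$. By \eqref{Proj}, the three kinds of equations act as follows.
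\begin{itemize}
\item The \emph{gate} $|x_i|=p_i$ replaces $e_i$ by $2p_i\,\chi(e_i-p_i)$. The standard rules for $\sgn$ and $\chi$ agree.
\item The \emph{clear} $|x_i+A|=p_i+A$ makes $i$ clean if $x_i>-A$. In particular, a gate followed by a clear makes $i$ clean from any position.
\item The \emph{link} $|x_i-x_j|=r$, where $r=p_i-p_j>0$, acts by
\begin{equation}\label{Link}
(e_i,e_j)\mapsto
\begin{cases}
(\bar e,\bar e),& e_i-e_j<r,\\
(\bar e+r,\bar e-r),& e_i-e_j>r,
\end{cases}
\qquad \bar e=\frac{e_i+e_j}{2}.
\end{equation}
\end{itemize}
In all cases, ties included, a link displaces each of its two sensors by
\begin{equation}\label{Displace}
\tfrac12\big||x_i-x_j|-r\big|\le\tfrac12|e_i-e_j| .
\end{equation}

Fix a power of two $S\ge4$. \emph{Ordinary} sensors have distinct positive multiples of $32S$ as their true positions. Apart from the negating links in Lemma \ref{Lem:Linear}, every link below has length at least $28S$. It therefore averages whenever both errors have magnitude at most $8S$. A \emph{new} sensor is one that has not been used earlier in the cycle, and it is ordinary unless a position is specified. In describing the operations we assume that new sensors are clean and that inputs have magnitude at most $8S$.

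To \emph{move} a value is to link its sensor to a clean one, which receives half the value. By \eqref{Displace}, the receiver gets at most half the magnitude even if the input is arbitrarily large. To \emph{split} a value $v$ into $2^a$ parts, link every sensor holding a part to a new sensor, and do this $a$ times. Each part is then $v/2^a$.

\begin{lem}[Linear Units]\label{Lem:Linear}
Let $\pmb M$ be a dyadic matrix. For every sufficiently small power of two $\theta$ there is a list of links, no two on the same pair, that takes a vector $\pmb v$ with $\|\pmb v\|_\infty\le1$, held by ordinary sensors, and leaves $\theta\pmb M\pmb v$ in other ordinary sensors. This requires that $v_j\in\{0,1\}$ for every column $j$ of $\pmb M$ that has a negative entry. The outputs have magnitude at most $1$, and no tie occurs.
\end{lem}

\emph{Proof.} For a column with a negative entry, split the bit $v_j$ into two parts. If one part is held at true position $p$, link it to a new sensor with true position $p-3/8$. By \eqref{Link}, this \emph{negating} sensor receives $0$ if $v_j=0$ and $1/4-3/8=-1/8$ if $v_j=1$. Both $v_j/2$ and $-v_j/8$ are now available. We may thus assume that $\pmb M$ is nonnegative and, after scaling, integral.

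Let $2^a$ exceed all row and column sums. Split each input into $2^a$ parts and move every part to a new sensor. Assign $M_{ij}$ of the sensors obtained from $v_j$ to row $i$, and add new sensors until that row has $2^a$ of them. Link these in pairs, keep one from each pair, and repeat. The last sensor holds $2^{-2a-1}(\pmb M\pmb v)_i$. Further moves give every smaller power of two. Averaging does not increase the largest magnitude. \hfill$\square$

A \emph{threshold unit} of size $q\in\{1,S\}$ moves its input $v$ to a new \emph{threshold sensor} with true position $q$, gates that sensor, and moves the result to a new ordinary sensor. Its output is $q\,\chi(v-2q)$. We record a property that needs no assumption on the input or on the previous position of the threshold sensor:
\begin{equation}\label{Digital}
\text{if the output sensor was clean, then it and the threshold sensor both end with error $0$ or $q$.}
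\end{equation}

A \emph{comparator} takes two ordinary sensors holding $v\in[-1,1]$ and $4h$, with $h\in\{0,1\}$. It links them and applies a threshold unit of size $1$ to the result $2h+v/2$. Its output is $h\chi(v)$, and a tie occurs only if $h=1$ and $v=0$.

\subsection{Realizing a Relay System}\label{Sec:Network}

The comparators need a constant bias, although the equations must have a solution at which all errors vanish. We draw the bias from one sensor $P$, which keeps being projected to the wrong side of the anchor $0$ for as long as the relay orbit survives.

Given \eqref{Relay}, choose $S\ge4(J+2^J+1)$. Let $P$ have true position $4S$, and let $Z_1,\cdots,Z_k$ be ordinary sensors. All other sensors are called \emph{auxiliary}. Write $\theta\pmb z$ for the vector held by the $Z_j$ at the beginning of a cycle, where $\theta$ is fixed in Step 4. A cycle is \emph{regular} if it begins with clean auxiliary sensors and $\|\theta\pmb z\|_\infty\le1$. The following steps list the equations in order. The values mentioned are those in a regular cycle.

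\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Link each $Z_j$ to a new sensor $K_j$, so that both hold $\theta z_j/2$. Apply a linear unit to the $Z_j$ to obtain positive multiples of $z_1$ and of the entries of $\pmb C\pmb z$. Then gate and clear each $Z_j$.

\item Gate $P$. It now holds $8Sh$, which defines the bit $h$ of this cycle. Link $P$ to the sensor holding the multiple $v$ of $z_1$. Both then hold $4Sh+v/2$. Apply a threshold unit of size $S$ to the latter sensor, and split its output $Sh$ into $S/4$ parts equal to $4h$. Move one part twice to obtain $h$. Each comparator below uses one of the other parts.

\item Use $J$ comparators to obtain $\pmb s=h\chi(\pmb C\pmb z)$. Apply a linear unit to the bits $\pmb s$ and $h$ to obtain positive multiples of
\[
\sum_{j=1}^J(2\sigma_j-1)s_j-\Big(\|\pmb\sigma\|_1-\frac12\Big)h,\qquad\pmb\sigma\in\{0,1\}^J .
\]
For $h=1$ this equals $\frac12-\|\pmb s-\pmb\sigma\|_1$. Feed these values to $2^J$ comparators. The output $o_{\pmb\sigma}$ is $1$ if $h=1$ and $\pmb s=\pmb\sigma$, and is $0$ otherwise.

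\item Apply a linear unit to the bits $o_{\pmb\sigma}$ to obtain sensors $W_j$ holding
\[
w_j=\frac{\theta}{2\lambda_j}\sum_{\pmb\sigma}o_{\pmb\sigma}u_j(\pmb\sigma).
\]
Here $\theta$ is a power of two that is small enough for Lemma \ref{Lem:Linear} and satisfies $3\cdot2^J\theta\le1/2$. Link $K_j$ and $W_j$. Then move the value of $W_j$ exactly $\log_2(1/(4\lambda_j))\ge1$ times, the last move being into $Z_j$ and the others into new sensors.

\item Clear all threshold sensors. Then gate and clear each of the other auxiliary sensors.
\end{enumerate}

No pair is measured twice. Every sensor other than $P$ has a gate and a clear, and these two equations force $x_i=p_i$. The gate and the link of $P$ then force $x_P=4S$. After scaling by $8$, we thus have a line instance. We write $\pmb z(t)$ and $h(t)$ for the values in cycle $t=0,1,\cdots$.

\begin{lem}[Global Behavior of the Instance]\label{Lem:Net}
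For every initial point and every resolution of ties, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Some cycle is regular, and a regular cycle is followed by a regular cycle.
\item If cycle $t$ is regular, then
\begin{equation}\label{Sim}
\pmb z(t+1)=\pmb\Lambda\pmb z(t)+h(t)\,\pmb u\big(\chi(\pmb C\pmb z(t))\big),\qquad
h(t+1)=h(t)\chi(z_1(t)).
\end{equation}
\item If $h=0$ in some regular cycle, then the CP converges with error $\mathcal O(8^{-t})$. Otherwise it does not converge.
\item If the initial point is generic, then all coordinates of $\pmb z(t)$ are irrational for all $t\ge1$.
\end{enumerate}
\end{lem}

\emph{Proof.} (a) Every cycle leaves the ordinary auxiliary sensors and the negating sensors clean. From the second cycle on, \eqref{Digital} therefore applies to all threshold units. A threshold sensor is then at position $0$ or $q$ when it is cleared. So all auxiliary sensors are clean at the beginning of every later cycle.

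Consider a cycle that begins with clean auxiliary sensors and arbitrary $\pmb z$. By \eqref{Displace}, $K_j$ receives magnitude at most $|\theta z_j|/2$. The comparators may give wrong answers, but their outputs are bits by \eqref{Digital}. Hence the linear unit of Step 4 is exact, and $|w_j|\le2^J\theta/(2\lambda_j)$. After its link with $K_j$, the sensor $W_j$ holds magnitude at most $|\theta z_j|/4+3|w_j|/2$, again by \eqref{Displace}. The moves multiply this bound by $4\lambda_j$, so
\[
|\theta z_j(t+1)|\le\lambda_j|\theta z_j(t)|+3\cdot2^J\theta\le\tfrac18|\theta z_j(t)|+\tfrac12 .
\]
Thus $\|\theta\pmb z\|_\infty\le1$ eventually holds, and it persists.

(b) In a regular cycle, every link acts on errors of magnitude at most $8S$, so the values stated in Steps 1--4 are correct. The sensor $Z_j$ ends with $4\lambda_j(\theta z_j/4+w_j/2)$, which is the first identity. The sensor $P$ ends with $4Sh+v/2$, where $|v|\le1$. Its next gate gives the bit $\chi(4Sh+v/2-4S)=h\chi(z_1)$.

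(c) If $h=0$ in a regular cycle, then $h=0$ from then on and $\pmb z(t+1)=\pmb\Lambda\pmb z(t)$. All gates output $0$ and all links average, so all errors are $\mathcal O(8^{-t})$. Otherwise $x_P=-4S$ once in every regular cycle, which rules out convergence.

(d) Each projection is a rational linear map, independent of the signs, plus a rational vector. The linear part of a link averages, and that of a gate or clear erases a coordinate. Every route from the old value of $Z_j$ to its new value passes through a gate, except the route through $K_j$, which has coefficient $\lambda_j$. Hence $z_j(1)$ is a rational number plus a nonzero rational linear form in the initial point, and so it is irrational. From the second cycle on, the sensors used in Step 4 other than $K_j$ hold rational values before $K_j$ is linked, and $K_j$ holds $\theta z_j/2$ plus a rational number. Therefore $z_j(t+1)-\lambda_jz_j(t)\in\mathbb Q$. \hfill$\square$

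From now on we apply this construction to the relay system of Lemma \ref{Lem:Relay}.

\begin{lem}[Open Sets of Inputs]\label{Lem:Open}
For each $N\ge2$ one can compute an open rational cube $\mathcal C_N$ of initial points from which the CP meets no tie, and converges if and only if $g$ halts on $N$.
\end{lem}

\emph{Proof.} Let $\pmb x_N$ be the rational point at which the auxiliary sensors are clean, $e_P=8S$, and $\pmb z$ is the center of $\Omega_N$. The first cycle from $\pmb x_N$ is regular, has $h=1$, meets no tie, and ends with $e_P>4S$. On a small cube around $\pmb x_N$, all signs in this cycle are unchanged. The cycle is thus a known affine map on the cube, and it leaves the auxiliary sensors exactly clean.

The pattern $\pmb s=\chi(\pmb C\pmb z)$ is constant on $\Omega_N$, and $\pmb\Lambda$ is invertible. We can therefore compute a smaller cube on which the first cycle ends with $e_P>4S$ and with $\pmb z(1)$ in the open box $\pmb\Lambda\Omega_N+\pmb u(\pmb s)$. By \eqref{Sim}, the run follows a relay orbit from $\Omega_N$ as long as $h=1$. In these regular cycles a tie can come only from a zero argument of $\chi$ in \eqref{Sim} while $h=1$. The claim follows from Lemmas \ref{Lem:Relay}(a) and \ref{Lem:Net}(c). \hfill$\square$

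\subsection{Proof of Theorem \ref{Thm:GRP}}

\emph{Proof of Theorem \ref{Thm:GRP}.} Suppose that a run does not converge. By Lemma \ref{Lem:Net}, all late cycles are regular and have $h=1$, so a tail of $\pmb z(t)$ is a surviving relay orbit. This orbit uses the standard rule if the CP does, and its coordinates are irrational if the initial point is generic. Lemma \ref{Lem:Relay}(b) now gives (a). Part (b) is Lemma \ref{Lem:Open}, and part (c) is Lemma \ref{Lem:Net}(c). Both hardness statements follow from Lemma \ref{Lem:Prog}.

It remains to show that convergence from almost every point belongs to $\Pi^0_2$. The solutions of an instance can be computed by trying all signs. Let $\mathcal D_t$ be the set of initial points that lie in $\mathcal B$ after $t$ cycles. It is a computable finite union of sets defined by strict and weak rational linear inequalities. These sets increase with $t$, and their union is the basin. Convergence from almost every point means that for every integer $R\ge1$ there is a $t$ such that $[-R,R]^n\setminus\mathcal D_t$ has volume less than $1/R$. This last condition is decidable. \hfill$\square$

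\begin{remark}
Uniformly random projection solves these instances almost surely in finitely many steps. Indeed, gate $P$, then twice make its neighbor clean and link the two, then gate $P$ again, and finally gate and clear every other sensor. This fixed sequence sends every point to the solution, and it almost surely occurs.
\end{remark}

\subsection{Proof of Theorem \ref{Thm:PR}}\label{Sec:PR}

\emph{Proof of Theorem \ref{Thm:PR}.} Gates and links are already phase retrieval equations. Add an unknown $x_0$, and replace the clear of each sensor $i$ by the two consecutive equations
\begin{equation}\label{Pair}
|x_0+x_i|=A+p_i,\qquad|x_0-x_i|=A-p_i .
\end{equation}
Insert $|x_0|=A$ in Step 5, just after the threshold sensors have been treated. The only solutions are $\pm(A,\pmb p)$, so this is a phase instance.

The two normals in \eqref{Pair} are orthogonal. If $x_0>|x_i|$, the two projections therefore give exactly $x_0=A$ and $x_i=p_i$, which is the effect of a clear.

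Take any run. After the inserted equation of the first cycle, $x_0=\pm A$. The negative of a run is a run with another resolution of ties, so we may assume $x_0=A$. The rest of Step 5 makes the ordinary auxiliary sensors and the negating sensors clean. By induction, every later pair \eqref{Pair} is applied with $x_0=A$ and $|x_i|\le p_i<A$: either $i$ has just been gated, or it is a threshold sensor and \eqref{Digital} applies. From the second cycle on, the run is thus a run for the line instance. The proof of Lemma \ref{Lem:Net}(d) is unchanged, because the linear part of \eqref{Pair} erases both $x_0$ and $x_i$. If $g$ is total, convergence from generic points follows as in Theorem \ref{Thm:GRP}.

For initial points near $(A,\pmb x_N)$, the inequality $x_0>|x_i|$ also holds at every pair \eqref{Pair} of the first cycle, by continuity. Lemma \ref{Lem:Open} then gives an open set of failures when $g$ does not halt on $N$. Membership in $\Pi^0_2$ is proved as before. \hfill$\square$

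\subsection{Proof of Theorem \ref{Thm:Fixed}}

\emph{Proof of Theorem \ref{Thm:Fixed}.} Use the fixed program of Lemma \ref{Lem:Prog}. Part (a) follows from Lemma \ref{Lem:Open}. A bound as in (b) would decide (a), since we could run the CP for that many cycles in exact arithmetic and test membership in $\mathcal B$.

For (c), let $\mu$ be the standard Gaussian measure, and suppose that $\omega=\lim_t\mu(\mathcal D_t)$ is computable. The numbers $\mu(\mathcal D_t)$ and $\mu(\mathcal C_N)>0$ are computable uniformly in $t$ and $N$. Given $N$, we could therefore find $t$ with $\omega-\mu(\mathcal D_t)<\mu(\mathcal C_N)$. If $g$ halts on $N$, then $\mathcal C_N$ lies in the basin and must meet $\mathcal D_t$. If it does not, then $\mathcal C_N$ is disjoint from $\mathcal D_t$. Testing this intersection would decide halting.

The last two assertions are proved in Appendix B. \hfill$\square$

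\subsection{Proof of Theorem \ref{Thm:GP}}

Here the iterate will follow a finite flow graph, and its small deviation from the nominal path will hold the data. We use a fixed two-counter machine whose halting from given counter values is undecidable \cite{Minsky}. Its instructions increment a counter, or test a counter for zero and decrement it if it is positive, or halt.

\emph{Proof of Theorem \ref{Thm:GP}.} \emph{The flow graph.} A \emph{label} is a vector $\pmb\gamma=\pmb 1_i\pm\pmb 1_j$ with $i\ne j$. It stands for the orthogonal projection of a data vector $\pmb\delta$ onto $\pmb\gamma^\perp$. The two labels $\pmb 1_s\pm\pmb 1_{s'}$, with $s'$ a coordinate used nowhere else, erase coordinate $s$. After that, the label $\pmb 1_y-\pmb 1_s$ halves $\delta_y$ and copies the result to $\delta_s$. Each such copy uses its own coordinate $s$.

A counter with value $c$ is held by two positive coordinates with $\delta_y/\delta_{y'}=2^{2c-1}$. Halving $\delta_{y'}$ twice increments it, halving $\delta_y$ twice decrements it, and $c=0$ exactly when $\delta_y<\delta_{y'}$.

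Write the machine as a directed graph in which each label occupies one arc. Each vertex $w$ owns four further coordinates. Let $\pmb v_w$ be half the sum of their coordinate vectors, so that the $\pmb v_w$ are orthonormal. A zero test has two \emph{target} vertices $w,w'$ of its own. It erases their eight coordinates, and copies $\delta_y$ and $\delta_{y'}$ to the first coordinates of $w$ and $w'$, respectively. This leaves the counter unchanged. It then reaches a vertex with two unlabeled arcs, to $w$ and $w'$. The zero case continues from $w$ and the other case from $w'$. Thus the correct target is the one whose vector has the smaller inner product with $\pmb\delta$.

The halting vertex $H$ has no outgoing arc, and all other nonbranching vertices have one. By inserting unlabeled arcs, we arrange that labeled arcs are pairwise vertex-disjoint and avoid the targets, that there are no loops, and that every unlabeled arc has an end which is neither a target nor an end of a labeled arc. Labels on different arcs are nonparallel, so their inner products lie in $\{0,\pm1\}$. Also $|\pmb\gamma^\top\pmb v_w|\le1/2$, and this product vanishes unless $w$ is a target.

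\emph{The nominal path.} To an unlabeled arc $(u,w)$ assign the affine function $\ell$ below. To an arc $(u,w)$ with label $\pmb\gamma$ assign the two functions $\ell^\pm$:
\[
\ell(\pmb x)=1+(\pmb v_u-\pmb v_w)^\top\pmb x,\qquad
\ell^\pm(\pmb x)=1+(\pmb v_u-\pmb v_w\pm\pmb\gamma)^\top\pmb x .
\]
Projection onto $\ell=0$ sends $\pmb v_u$ to $\pmb v_w$. Projection onto $\ell^\pm=0$ sends $\pmb v_u$ to the unit vector $\pmb m^\pm=(\pmb v_u+\pmb v_w\mp\pmb\gamma)/2$, and projection onto $\ell^\mp=0$ then sends $\pmb m^\pm$ to $\pmb v_w$. The properties of the graph give two facts.
\begin{itemize}
\item At $\pmb v_u$, the functions of the arcs leaving $u$ equal $2$, and all others lie in $[0,3/2]$.
\item At $\pmb m^\pm$, the function $\ell^\mp$ equals $2$, and all others lie in $[0,3/2]$. Indeed, $\ell^\pm$ vanishes. For another labeled arc only the label contributes to the linear term, and for an unlabeled arc at most one end does. In both cases the contribution has magnitude at most $1/2$.
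\end{itemize}

\emph{The equations.} Add one more coordinate $x_0$, and put $\pmb x^*=\pmb 1_0+\sum_w\nu_w\pmb v_w$. Here $\nu_w=0$ for targets, and the other $\nu_w$ are distinct positive multiples of $10^4$. Enumerate the affine functions above as $\ell_j$. If $\ell_j$ belongs to the arc $(u,w)$, then $R_j=\ell_j(\pmb x^*)=1+\nu_u-\nu_w$, so $|R_j|\ge9999$. The system consists of the polynomials
\[
f_j=\ell_j\Big(1-\frac{\ell_j}{R_j}\Big),\qquad
f_H(\pmb x)=\frac74\cdot\frac{(\pmb x^*-\pmb v_H)^\top(\pmb x^*-\pmb x)}{\|\pmb x^*-\pmb v_H\|_2^2},
\]
together with $\epsilon(x_i-x_i^*)$ for every coordinate $i$, where $0<\epsilon\le1/(\|\pmb x^*\|_2+2)$ is rational. All of them vanish at $\pmb x^*$. The last group makes this solution unique and the Jacobian of full column rank.

\emph{The run.} Let the iterate be a nominal point $\pmb v_u$ or $\pmb m^\pm$ plus $\pmb\delta$, with $\|\pmb\delta\|_2\le0.01$. The gradients of the $\ell_j$ have norm at most $2$. Hence $|f_j|\ge1.97$ when the nominal value of $\ell_j$ is $2$, while $f_H\in[1.74,1.76]$ and every other residual is at most $1.53$. Except at $H$, the GP thus picks a function with nominal value $2$, and it projects onto the nearer hyperplane $\ell_j=0$. The nominal point advances and $\pmb\delta$ is projected orthogonally, so its norm does not grow.

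On a labeled arc the two normals are orthogonal. In either order, the two steps project $\pmb\delta$ onto $\pmb\gamma^\perp\cap(\pmb v_u-\pmb v_w)^\perp$. Thus the label is executed exactly. The only other coordinates that an arc changes belong to its ends, and a target is not visited between being erased and being tested. The two arcs of a branch have the same $R_j$, and $\ell(1-\ell/R_j)$ increases with $\ell$ near $2$. The GP therefore chooses the target $w$ with the smaller $\pmb v_w^\top\pmb\delta$, which is the correct one.

Start at the vector of the initial vertex plus a small rational $\pmb\delta$ that encodes the counters and is zero elsewhere. If the machine never halts, then the iterates have norm at most $1.01$ and do not tend to $\pmb x^*$. If it halts, then the GP picks $f_H$ at $H$ and lands within $0.01$ of $\pmb x^*$. From then on, every projection is onto a hyperplane through $\pmb x^*$, so the squared step lengths are summable. The selected residual, and hence every residual, tends to zero. This gives convergence to $\pmb x^*$.

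\emph{The NGP.} Multiply each polynomial by $1+\xi x_0^2$, where the rational $\xi\ge0$ depends only on the norm of its gradient at $\pmb x^*$. Choose these numbers so that the new gradient norms agree within a factor $1.001$. The zero sets are unchanged, and $x_0=0$ until $f_H$ is selected. The gaps between the residuals above are preserved, and the two functions of a branch receive the same normalization. The same proof applies. \hfill$\square$

\subsection{Proof of Theorem \ref{Thm:MP}}

\emph{Proof of Theorem \ref{Thm:MP}.} By \eqref{Proj}, the MP has the form $\pmb x^{k+1}=\pmb Q\pmb x^k+\pmb v(\pmb x^k)$. Now $\pmb Q$ is symmetric with eigenvalues in $[0,1)$, and $\pmb v(\pmb x)$ depends only on the signs of the $\pmb a_i^\top\pmb x-c_i$. Let $F(\pmb x)=\frac1m\sum_i\|\pmb x-\Pi_i(\pmb x)\|_2^2$. The usual descent inequality for averaged projections is
\[
F(\pmb x^{k+1})\le\frac1m\sum_{i=1}^m\|\pmb x^{k+1}-\Pi_i(\pmb x^k)\|_2^2=F(\pmb x^k)-\|\pmb x^{k+1}-\pmb x^k\|_2^2 .
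\]
So the steps tend to zero, and therefore
\[
\pmb v(\pmb x^{k+1})-\pmb v(\pmb x^k)=(\pmb x^{k+2}-\pmb x^{k+1})-\pmb Q(\pmb x^{k+1}-\pmb x^k)\to\pmb 0 .
\]
Since $\pmb v$ takes finitely many values, $\pmb v(\pmb x^k)$ is eventually constant.

For $k=0,1,\cdots$, consider the affine orbit $\pmb y^0=\pmb x^k$, $\pmb y^{t+1}=\pmb Q\pmb y^t+\pmb v(\pmb x^k)$. For $t\ge1$, each $\pmb a_i^\top\pmb y^t-c_i$ is a finite sum $\sum_l\xi_l\mu_l^t$ with computable real algebraic coefficients and distinct algebraic bases $\mu_l\in(0,1]$. Such a sum is either identically zero or, from a computable time on, has the sign of its dominant term. We can therefore decide whether $\pmb v(\pmb y^t)=\pmb v(\pmb x^k)$ for all $t$. The test succeeds for some $k$. The iterates then tend to the rational point $(\pmb I-\pmb Q)^{-1}\pmb v(\pmb x^k)$, and we check whether it solves \eqref{Sys}. \hfill$\square$

\section*{A\quad Programs and FRACTRAN}

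A FRACTRAN program is a finite list of positive fractions. It multiplies the current positive integer by the first fraction that gives an integer, and it halts if there is none. Conway \cite{Conway} proved that there is a list whose set of halting inputs is undecidable. Endrullis, Grabmayer and Hendriks \cite{EGH} proved that deciding whether a list halts on all positive integers is $\Pi^0_2$-complete. Kurtz and Simon \cite{KS} had proved the corresponding result for generalized Collatz maps.

To obtain Lemma \ref{Lem:Prog}, let $b$ be the product of the reduced denominators. The fraction that is applied to $N$ depends only on $\rho=N\bmod b$. Let $\alpha_\rho$ be $b$ times this fraction, let $\beta_\rho=0$, and let $\mathcal H$ consist of the residues to which no fraction applies. If no fraction is an integer, then the list halts at $1$, and the two notions of halting agree. If some fraction is an integer, then the list never halts, and we output the nontotal program $g(N)=2N$. Totality belongs to $\Pi^0_2$ by its definition.

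\section*{B\quad Higher Dimensions and Instances Without Anchors}

We complete the proof of Theorem \ref{Thm:Fixed}, using the runs from the points $\pmb x_N$, which meet no tie.

For $d\ge2$, place the line instance on the first axis of $\mathbb R^d$ and add anchors at $\pmb 1_2,\cdots,\pmb 1_d$. Write $\pmb y_i\in\mathbb R^d$ for the position of sensor $i$. Directly after the gate $\|\pmb y_i\|_2=p_i$, insert
\[
\|\pmb y_i-\pmb 1_l\|_2^2=p_i^2+1,\quad l=2,\cdots,d .
\]
Together with the gate, these equations force $\pmb y_i=\pm p_i\pmb 1_1$, so the solution is still unique. Their gradients at the solution, with that of the gate, span the $d$ coordinates of sensor $i$. Hence the Jacobian has full column rank. In a run that starts on the axis, the old projections act as before. The new ones do nothing, because the sensor is at $\pm p_i\pmb 1_1$ when they are applied. The run from $\pmb x_N$ is therefore unchanged.

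To remove the anchors, start from the phase instance of Section \ref{Sec:PR} and replace each unknown $x_i$ by two sensors $i^+$ and $i^-$ on the line. Replace $|x_i|=r$ by the edge $i^+i^-$ of length $2r$. Replace $|x_i-x_j|=r$ by the edges $i^+j^+$ and $i^-j^-$, and $|x_i+x_j|=r$ by the edges $i^+j^-$ and $i^-j^+$, all of length $r$. Placing $i^\pm$ at $\pm x_i$ turns a solution into a realization of this graph. On such symmetric configurations, and in the absence of ties, the projections for each group of edges reproduce the projection for the original equation. The run that corresponds to $(A,\pmb x_N)$ thus converges if and only if $g$ halts on $N$.

\end{document}
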